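# ORDER OR RADIUS: THE SECOND HOP MAKES LOCAL FWL REFINEMENT GLOBAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stitch2-FWL confines pair refinement to the skeletons of an SPQR decomposition, and can lose distinctions that dense refinement makes. One can compensate by raising the order of the local refinement, or by widening the window around each rigid skeleton. We determine the exact trade-off on finite simple graphs, in a model that supplies two bits of decomposition data per pair. For every $k\ge2$, the least local order that keeps all distinctions of dense $k$-FWL is $2k+1$ at radius zero or one, and $k$ at every larger radius. In the worst case, the first hop saves nothing and the second saves all that can be saved. In particular, one-hop Stitch-Plus is not equivalent to dense 2-FWL, which answers an open question about that variant. We give a two-hop selector that is equivalent on all graphs, uses no extra features, and keeps a quadratic cycle rule. With three-vertex interfaces, by contrast, every radius admits examples on which local order $2k$ fails.

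## 1 INTRODUCTION

How much refinement order is one decomposition hop worth? Stitch2-FWL (Anonymous, 2026), called *Stitch* below, runs complete pair refinement only inside rigid skeletons. It matches dense 2-FWL when their colored configurations are separable and Schurian, and it can fail otherwise. Its Plus variant repairs the known failure by extending each rigid skeleton one hop. Whether Plus always suffices was left open.

A second remedy is to keep the windows small and refine longer tuples inside them. We compare the two remedies. Let $\kappa_k(h)$ be the least order at which refinement in radius-$h$ windows, as defined in Section 3, keeps every distinction of dense $k$-FWL.

Table 1: **Local order needed at each radius.** Each entry is necessary and sufficient on finite simple graphs.

| Target | $h=0$ | $h=1$ | $h\ge2$ |
|---|---|---|---|
| Dense 2-FWL | 5 | 5 | 2 |
| Dense $k$-FWL, $k\ge2$ | $2k+1$ | $2k+1$ | $k$ |

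The threshold reflects what one vertex can remember. A vertex in a branch attached at $\{a,b\}$ names that unordered pair. If it also tells $a$ from $b$, it names the ordered pair. We show that this extra bit can be worth a whole pebble, for all $k+1$ pebbles at once. The bit can be absent from the first hop. If it is also absent from the second, then $a$ and $b$ are twins toward the entire branch, and no deeper vertex carries it.

We prove the profile in Table 1, construct a feature-free two-hop replacement for Plus, and show that the collapse does not extend to three-vertex interfaces. None of the results assumes separability, Schurianity, or an enumeration premise.

## 2 UNITS, BAGS, AND INTERFACES

Graphs are finite, simple, undirected, and unlabelled. We use reduced SPQR trees with the conventions of Stitch. A *unit* is the vertex set of an S-skeleton, an R-skeleton, a bridge, or an isolated vertex. Two S/R units are *one hop* apart if they share two vertices.

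Write $P(a,b)$ if some unit contains $a$ and $b$. Write $\mathrm{End}(a,b)$ if $a\ne b$ and the pair is a bridge, an edge of an S-skeleton, or contained in an R-skeleton. A *chord* is a nonadjacent pair of an S-cycle. We use two standard facts (Stitch, Appendix A).

- **(D1)** Distinct units share at most two vertices, and never a chord. Shared pairs and input edges satisfy End.
- **(D2)** The graph of $P$ is chordal, and each of its cliques lies in a unit.

**Rooting by peeling.** Put $L_0=V(G)$ and $D_j(v)=\{w\in L_j:P(v,w)\}$. For $v\in L_j$, register $U=D_j(v)$ as a *bag of level $j$* if it is a $P$-clique and its *interface*
$$I_U=\{w\in U:D_j(w)\ne U\}$$
is empty, a singleton, or an End pair. The other vertices of $U$ are *private*. Remove the private vertices of all these bags to obtain $L_{j+1}$. Let $U(v)$ be the bag in which $v$ is private, and let $\tau(v)$ be its level.

**Lemma 1 (Peeling).** *Every vertex is removed, and*
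$$U(v)=\{w:P(v,w),\ \tau(w)\ge\tau(v)\},\tag{1}$$
*with equality of levels exactly for the private vertices. Every S/R unit is a bag, and every other bag is an End pair or a singleton. Each vertex of $I_U$ has a private End-neighbor in $U$.*

Appendix A gives the proof. A *site* is a set of the form $I_C$, and its vertices are *poles*. A nonempty site is *owned* by $U(v)$, where $v$ is a pole of least level. The owner of $I_C$ contains it and is the *parent* of $C$. An *ordered site* $\bar e$ lists the poles, with $(a,a)$ used for $\{a\}$.

## 3 WINDOWS: REFINEMENT WITH AN ORDER AND A RADIUS

**Expressivity convention.** We write $G\equiv_kH$ if dense $k$-FWL does not distinguish $G$ and $H$. Equivalently, Duplicator wins the bijective game with $k+1$ pebbles, or the graphs agree on counting logic with $k+1$ variables (Cai et al., 1992; Hella, 1996). The *type* of a structure with a marked tuple is its equivalence class in this game.

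**Windowed refinement.** Fix $\ell\ge2$ and a family of vertex sets called *windows*. The states are the $\ell$-tuples contained in a window. A vertex $t$ is a pivot of $\bar x$ if one window contains both $\bar x$ and $t$. Colors are updated injectively by
$$c_{i+1}(\bar x)=\Big(c_i(\bar x),\ \{\!\{(c_i(\bar x[t/1]),\dots,c_i(\bar x[t/\ell])):t\text{ is a pivot of }\bar x\}\!\}\Big).\tag{2}$$
Two graphs are refined jointly until the partition is stable. The *signature* of a graph is its multiset of state colors.

In *$(\ell,h)$-FWL*, the windows are the units and, for each R-skeleton, the union of the S/R units within $h$ hops of it. Initial colors record equality, adjacency, $P$, and End among the entries. Stitch has the last two bits implicitly, through its selector. Define $\kappa_k(h)$ as the least $\ell\ge2$ for which equal $(\ell,h)$-signatures always imply $G\equiv_kH$.

**A two-hop selector.** For pairs, one can instead prescribe a set of triples $(a,t,b)$, where $t$ is a pivot of the root $(a,b)$. The Stitch selector $\widehat T$ contains $(a,t,b)$ if $a=t=b$, or if the three vertices lie in a unit and $\mathrm{End}(a,t)$ or $\mathrm{End}(t,b)$ holds.

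Let $U$ be an R-bag and $C$ a child with $|I_C|=2$. An End-neighbor of a pole of $C$ is a *first-hop vertex* if it is private in $C$. It is a *second-hop vertex* if it is private in a child of $C$. In both cases its site is $I_C$. The *lower window* $W_U$ consists of $U$ and all these hop vertices, and lies in the radius-two window of $U$. Put
$$T^*=\widehat T\cup\bigcup_{\text{R-bags }U}\{(a,t,b)\in W_U^3:t\notin\{a,b\}\},\qquad T^{(2)}=T^*\cup\{(a,a,b):P(a,b)\}.\tag{3}$$
The uneven treatment of endpoint pivots lets the first round recover $P$ and End. Each vertex is a hop vertex of at most two lower windows, and
$$|T^{(2)}|\le|\widehat T|+\sum_S|V(S)|^2+\sum_U|W_U|^3 .$$

## 4 FROM WINDOWS TO GLOBAL EXPRESSIVITY

**Theorem 2 (Order–radius profile).** *For every $k\ge2$,*
$$\kappa_k(0)=\kappa_k(1)=2k+1,\qquad \kappa_k(h)=k\quad(h\ge2).$$

**Theorem 3 (Two hops are exact, and Plus is not).** *Initialize pair refinement on $T^{(2)}$ from equality and adjacency alone. Two graphs have equal signatures if and only if dense 2-FWL does not distinguish them. In contrast, some graphs distinguished by dense 2-FWL have equal Stitch-Plus signatures.*

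**What a bag needs from its branches.** Declare each two-vertex site *plain* or *oriented*. The declaration is *admissible* if the following hold whenever $I_C$ is plain:

- Each private vertex of $C$ is adjacent to both poles or to neither.
- No site owned by $C$ contains a pole of $C$.

Give a plain site one new point, its *handle* $\eta(a,b)=\eta(b,a)$. Give an oriented site two handles, $\eta(a,b)\ne\eta(b,a)$. Every handle is related to both poles. An oriented handle has an additional relation to its first pole.

Let $\lambda$ label the ordered sites of $G$ and $H$, with one label reserved for the two empty sites. The *local structure* $\mathcal A_U$ consists of $U$ and the handles of the sites it owns. It records adjacency, End, the handle relations, $I_U$, the level of $U$, and the labels of its interface and owned sites.

Call $\lambda$ *consistent* if any two equally labelled ordered sites $\bar e$ of $G$ and $\bar e'$ of $H$ satisfy:

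- **(C1)** If they are nonempty, with owners $U$ and $U'$, then $(\mathcal A_U,\bar e)$ and $(\mathcal A_{U'},\bar e')$ have the same type.
- **(C2)** The multiset of types of $(\mathcal A_C,\bar e)$ over bags with $I_C=e$ equals the corresponding multiset for $\bar e'$.

**Lemma 4 (Gluing).** *Let $k\ge2$. If an admissible declaration has a consistent labelling, then $G\equiv_kH$.*

**Why two hops suffice.** A *witness* is a first-hop vertex adjacent in $G$ to exactly one pole, or any second-hop vertex. A second-hop vertex is End-related to exactly one pole, because the interface of its bag also contains a private vertex of $C$. So each witness *points to* one pole.

The *witness declaration* makes a two-vertex site plain exactly when an R-bag owns it and it has no witness. This is admissible: if a child of $C$ had a pole of $C$ in its interface, Lemma 1 would supply a second-hop vertex. Every handle of an R-bag can now be named by a single vertex of its lower window.

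**Lemma 5 (Decoding).** *In each setting below, equal signatures imply that the stable pair colors form a consistent labelling.*

- *(A) $(2k+1,h)$-FWL with $h\ge0$, with all two-vertex sites oriented.*
- *(B) $(k,h)$-FWL with $h\ge2$, with the witness declaration.*
- *(C) $k=2$ and refinement on $T^*$, initialized with equality, adjacency, $P$, and End, with the witness declaration.*

Appendices B and C prove the two lemmas.

*Proof of the positive assertions.* Settings (A) and (B), followed by Lemma 4, give the upper bounds in Theorem 2.

For $a\ne b$, the selector $T^{(2)}$ contains $(a,a,b)$ exactly when $P(a,b)$ holds. It contains $(a,b,b)$ exactly when $\mathrm{End}(a,b)$ holds. Its first round therefore reads both bits. Messages outside $T^*$ are recognizable, since they have a diagonal first source at a chord. By induction on rounds, its stable colors determine those of setting (C). Equal signatures thus imply $G\equiv_2H$.

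Conversely, let $G\equiv_2H$. The common dense pair colors determine $P$ and End. This is the consequence of Kiefer & Neuen (2022, Theorem 5.6) derived in Stitch, equations (24)–(25). By Appendix C.2, the three dense pair colors of a triple then determine whether it belongs to $T^{(2)}$. Hence they determine which pairs are states and, by filtering messages round by round, every sparse color. The sparse signatures agree. □

## 5 A BOUNDARY FAMILY: ONE BIT FOR A WHOLE PEBBLE

We extend the parity graphs of Cai et al. (1992). In the added gadgets, one deep vertex fixes two pieces of data, while each shallow vertex fixes only one.

**Parity graphs.** Let $F$ be connected. For $v\in V(F)$, let $M_v$ be the group of even-weight binary vectors indexed by the edges at $v$. Create *solution vertices* $(v,\alpha)$ for $\alpha\in M_v$, and *value vertices* $(e,\xi)$ for $e\in E(F)$ and $\xi\in\mathbb F_2$. Join $(v,\alpha)$ to $(e,\alpha(e)+\theta_v(e))$ for each edge $e$ at $v$. In $G_0$, all entries of $\theta$ are zero. In $G_1$, exactly one is nonzero.

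**Items and gadgets.** An *item* is a vertex $v$ of $F$, or a pair $(v,e)$ with $e$ not incident to $v$. It *holds* the edges at $v$, and also $e$ when present. Fix a set of items and $q\in\{2,3\}$. For each chosen item $(v,e)$, add:

1. *Corners* $(i,\alpha)\in[q]\times M_v$.
2. *Cells* $(\alpha_1,\dots,\alpha_q)\in M_v^q$. Each is adjacent to its $q$ corners $(i,\alpha_i)$ and to the solution vertex $(v,\sum_i\alpha_i)$.
3. *Order vertices* $o_{ij}$ for distinct $i,j\in[q]$. Each is adjacent to $o_{ji}$, to all corners of index $i$, and to $(e,\mathrm{sgn}(i,j))$. Here $\mathrm{sgn}(i,j)\in\mathbb F_2$ is the parity of the permutation of $[q]$ sending $1,2$ to $i,j$.
4. One *arm* for each cell, with that cell's corners as its terminals.

For $q=2$, an arm has a midpoint adjacent to both terminals. It also has two *tips* $f_{ij}$, each adjacent to terminal $i$ and to the midpoint.

For $q=3$, an arm has three paths of length $h\ge1$ starting at the terminals. Vertices at the same positive height form a triangle. Each of the six tips $f_{ij}$ is adjacent to $f_{ji}$ and to the top of path $i$.

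**Removing colors.** Number the following classes $1,\dots,J$: the solution vertices of each $v$, the value vertices of each $e$, and the corners, cells, and order vertices of each gadget. Let $N\ge3$ exceed the number of vertices created so far. Add a clique of size $(J+2)N$, and join class $j$ to its first $jN$ vertices.

Degrees now identify these classes. Together with the clique they induce the *core*. The core is 3-connected, since each of its other vertices has at least three neighbors in the clique.

A *$k$-plan* is a tree whose nodes are sets of at most $k+1$ items, subject to three conditions:

- The nodes containing any given item form a subtree.
- Every vertex of $F$ is the vertex of some item.
- For each edge of $F$, its holders are connected under the relation of sharing a node.

**Lemma 6 (Dense separation).** *If the chosen items are those of a $k$-plan, with $k\ge2$, then $G_0\not\equiv_kG_1$.*

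**Lemma 7 (Local failure).** *Suppose $V(F)$ is partitioned into $p$ connected, pairwise adjacent sets, and $2\le\ell\le p-2$. For $q=2$, the graphs have equal $(\ell,0)$-signatures and equal $(\ell,1)$-signatures. For $q=3$, they have equal order-$\ell$ signatures under equality/adjacency initialization when the windows are the arms and the radius-$h$ ball around the core.*

**Lemma 8 (A plan with a large clique minor).** *For every $k\ge2$, some graph $F$ has both a $k$-plan and a partition into $2k+2$ connected, pairwise adjacent sets.*

Appendix D proves these lemmas.

*Proof of the negative assertions.* Take the graph of Lemma 8 and $q=2$. Lemmas 6 and 7 give $\kappa_k(0),\kappa_k(1)>2k$. Every S-skeleton in this example is a triangle, so Plus has exactly the selector of $(2,1)$-FWL, with fewer initial bits. For $k=2$, it therefore misses a distinction of dense 2-FWL.

Next take $F=K_{k+1}$, with its vertices as the items of a one-node plan. There are no gadgets, so each $G_i$ is a single R-skeleton and the radius is irrelevant. The same lemmas give $\kappa_k(h)\ge k$ for all $h$. This completes Theorems 2 and 3. □

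Taking $q=3$ with Lemma 8 gives the following.

**Corollary 9 (Three-vertex interfaces).** *For all $k\ge2$ and $h\ge1$, dense $k$-FWL distinguishes two graphs on $O_k(h)$ vertices with the following property. Each consists of a 3-connected core and arms attached along three vertices. No order $2\le\ell\le2k$ distinguishes them from equality and adjacency when the windows are the arms and the radius-$h$ ball around the core.*

Cutting the arms along their triangles gives a tree decomposition of adhesion three. In it, this ball is the $h$-hop window of the core.

## 6 RELATED WORK AND LIMITATIONS

Co-Sparsify preserves 2-FWL across cut vertices and leaves each block dense (Chen et al., 2026a). DA is the $(2,0)$ selector, with equivalence proved for graphs without R-skeletons (Chen et al., 2026b). Stitch extends the guarantee to separable Schurian configurations and exhibits a failure at radius zero. The peeling, cycle scan, and certificate counting used here are adapted from its Appendices E and F. Kiefer et al. (2019) and Kiefer & Neuen (2022) reduce graph identification to orbit determination on colored triconnected components. Theorems 2 and 3 also cover components whose orbits refinement cannot determine.

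The closest numerical result is due to Kunisky & Sawczuk (2026). For $k\ge2$, order $2k+1$ on graphs is exactly what guarantees $k$-FWL equivalence of their line graphs. Our value at radius zero is a close relative, and its upper bound uses the familiar simulation of an edge by two pebbles (see also Heinrich et al., 2026). At radius one, the windows already contain a vertex for each relevant unordered pair. The lower bound shows that orientation alone still costs the full factor of two.

Lemma 4 is a composition argument of Feferman–Vaught type (see Jakl et al., 2025). Moving a parity defect away from the pebbles follows Cai et al. (1992) and Dawar & Richerby (2007).

The results concern stable discrete refinement in the worst case. They give no guarantee for fixed-depth networks, and no experiments are reported. Lower windows can be as large as the graph. For three-vertex interfaces we prove only a lower bound.

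## 7 CONCLUSION

On SPQR decompositions, the worst-case value of radius is concentrated in the second hop. Before it, matching dense $k$-FWL takes twice as many pebbles. From it onward, no extra pebble is needed. The exact profile for larger interfaces remains open.

## A PEELING

*Proof of Lemma 1.* Suppose $L_j\ne\varnothing$. The $P$-graph on $L_j$ is chordal. Take a leaf $Q$ of a clique tree of one component. The vertices of $Q$ that lie in other maximal cliques form its intersection with its tree neighbor, or the empty set if there is no neighbor. Distinct maximal cliques lie in distinct units, so (D1) makes this set an allowed interface. Thus $Q$ is registered and some vertex is removed.

If $U=D_j(v)$ is registered and $w\in I_U$, then $D_j(w)\supsetneq U$. This set is not a clique, since otherwise it would lie in $D_j(v)$. So $w$ survives the round, which proves (1).

Consider the first vertex removed from an S/R unit $Y$. Its bag is a clique containing $Y$, and equals $Y$ by (D1) and (D2). Afterwards only $I_Y$ remains of $Y$. Every bag lies in a unit, so the remaining bags are subsets of interfaces, bridges, or isolated vertices. The last assertion follows because the interface of a cycle is empty, a vertex, or a cycle edge. □

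## B GLUING LOCAL STRATEGIES

We prove Lemma 4. Primes refer to $H$, and $\mathcal A_C^\circ=\mathcal A_C\setminus I_C$. For a singleton site put $\eta(a,a)=a$. Give the empty site a new point $o$ as its handle. Both kinds of site count as plain.

Let $\mathcal B_j$ consist of $o$, the vertices of $L_j$, and the handles of sites contained in $L_j$. It records the sort of each point, adjacency, the handle relations, and the labels of these sites. We prove by downward induction:

$(*_j)$ If $e\subseteq L_j$ and $\lambda(\bar e)=\lambda(\bar e')$, then $\eta(\bar e)\mapsto\eta(\bar e')$ is a winning position in $(\mathcal B_j,\mathcal B'_j)$.

For large $j$, only $o$ is present. Applying $(*_0)$ to the empty sites and restricting to vertices gives $G\equiv_kH$.

Assume $(*_{j+1})$ and call $\mathcal B_{j+1}$ the *base*. We obtain $\mathcal B_j$ by adding $\mathcal A_C^\circ$ for each bag $C$ of level $j$. By (1), every new relation lies inside one $\mathcal A_C$. Call $C$ *occupied* if $\mathcal A_C^\circ$ contains a pebble.

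**The invariant.** Consider positions that match base pebbles with base pebbles, and match the other pebbles according to a bijection $C\mapsto C'$ of occupied bags. Such a position is *good* if there are orderings $\bar e_C,\bar e'_C$ of $I_C,I_{C'}$ satisfying two conditions.

1. The base pebbles, with one extra pebble $\eta(\bar e_C)\mapsto\eta(\bar e'_C)$ per occupied bag, form a winning position in the bases.
2. For each occupied $C$, its pebbles form a winning position in $(\mathcal A_C,\mathcal A_{C'})$. If $I_C$ is oriented, this position includes an extra pebble on the first poles.

A nonempty position is *confined* if it lies in one $\mathcal A_C^\circ$ and is winning in $(\mathcal A_C,\mathcal A_{C'})$. Duplicator will keep the position good or confined.

**Removing pebbles.** Subpositions of good positions are good. A confined position with at most $k$ pebbles is also good. To see this, pebble the first pole, if there is one. The reply determines $\bar e'_C$ and gives condition 2. Keeping only that pebble and pebbling the other pole shows that the site labels agree. Then $(*_{j+1})$ gives condition 1.

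**Partial isomorphism.** Only relations between $\mathcal A_C^\circ$ and $I_C$ need checking. By condition 1, a base pebble lies on $I_C$ exactly when its partner lies on $I_{C'}$. For an oriented site, the two lie on corresponding poles. Condition 2 then preserves relations to both poles, because a third pebble can be put on the second pole. For a plain site, admissibility gives each point of $\mathcal A_C^\circ$ the same $\mathcal B_j$-relations to all poles. Pebbling any one pole in the local game shows that these relations are preserved.

**Placing a pebble.** Take a good position with at most $k$ pebbles. On the base, use a winning bijection $f$ for condition 1. On an occupied $\mathcal A_C^\circ$, use a winning bijection for condition 2. If that local position already has $k+1$ pebbles, first drop the pole pebble. All actual pebbles then lie in $\mathcal A_C^\circ$, so a placement there is confined. The other placements are good.

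It remains to match the unoccupied bags. Let $Z_e$ be the union of $\mathcal A_C^\circ$ over the unoccupied level-$j$ bags with $I_C=e$. For each handle $p=\eta(\bar e)$ of the base, pebbling its poles shows that $f(p)=\eta(\bar e')$ for an ordered site with the same label. Belonging to the same site is definable with three variables. Hence the occupied bags at $e$ correspond to those at $e'$.

If $e$ is oriented, the correspondence $\bar e\mapsto\bar e'$ agrees with the one used by each occupied bag at $e$. Matched occupied bags therefore have equal types with these orderings marked, and we subtract them from (C2). If $e$ is plain, we forget the marked orderings in (C2) and subtract in the same way. Types record levels, so the remaining level-$j$ bags can be paired by type.

Local winning bijections now give a bijection $g_p:Z_e\to Z_{e'}$. Each pair $(z,g_p(z))$ extends the position to a good one, with $p\mapsto f(p)$ as its extra base pebble.

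Over the plain sites, these maps form a bijection. Over the oriented sites, they form a 2-regular bipartite multigraph, since each site has two handles and $f$ is bijective on handles. A perfect matching of this multigraph completes Duplicator's bijection.

Thus all good positions are winning. This proves $(*_j)$ for sites of the base. If the owner has level $j$, use (C1) and place a third pebble on $\eta(\bar e)$. The reply must be $\eta(\bar e')$, and that pebble alone is a confined position. □

## C DECODING LOCAL TYPES FROM COLORS

In (2), a stable color determines the colors of tuples obtained by permuting or repeating entries. Permutations follow by symmetry, and repetitions follow by using an entry as the pivot. So $c(a,b)=c(a,b,\dots,b)$ is stable for the triples contained in windows.

In each setting of Lemma 5, we therefore have a stable pair coloring for a selector containing $\widehat T$. In (B) and (C), the selector contains $T^*$. Call a quantity *readable* if the pair color determines it, uniformly over both graphs. Equality, adjacency, $P$, End, and the reversed color are readable. So are both diagonal colors. In (C), they are reached through an End-neighbor of the endpoint when the endpoint is not itself a pivot.

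### C.1 CYCLES, LEVELS, AND SITES

**The cycle scan.** Let $(a,t)$ be a chord of $S$. By (D1) and (D2), the pivots $u$ with $P(a,u)$ and $\mathrm{End}(u,t)$ are exactly the two cycle neighbors of $t$. Suppose $c(a,t)=c(a',t')$, and match these pivots in any way that preserves their messages.

If $(a,u)$ is again a chord, then $(a',u')$ is a chord of the same color. At these roots the messages of $t$ and $t'$ agree, so the messages of the remaining neighbors agree too. Continue in both directions until reaching a neighbor of $a$. The result is a cycle isomorphism preserving the colors of all cycle edges and all pairs $(a,z)$.

**Rows.** For $P(v,w)$, the multiset
$$\{\!\{c(v,z):P(v,z)\wedge P(z,w)\}\!\}\tag{4}$$
is readable. There are three cases.

- For a chord, use the scan.
- For an End pair, the vertices equal or End-related to both endpoints are pivots. The others lie on cycles of length at least four through the edge $vw$. Each such cycle has exactly one pivot $t$ with $(v,t)$ a chord and $\mathrm{End}(t,w)$. Its scan supplies their colors.
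- For $v=w$, the vertex and its End-neighbors are pivots. The preceding case supplies the chords at $v$, with each cycle seen from exactly two neighbors.

**Levels.** Suppose membership in $L_j$ is readable. Then (4) gives $|D_j(v)|$ and $|D_j(v)\cap D_j(w)|$, and hence inclusions between these neighborhoods. The diagonal row decides whether $D_j(v)$ is a clique and counts its candidate interface. If that interface is $\{w,t\}$, the condition $\mathrm{End}(t,w)$ is tested by a pivot at $(v,w)$. So membership in $L_{j+1}$ is readable.

By induction, $\tau$ is readable. By (1) and (4), so are membership in $U(v)$ and $I_{U(v)}$, and their sizes. The bag $U(v)$ is an R-bag exactly when it has at least four vertices and contains no chord at $v$.

**Sites.** A *certificate* of $(a,b)$ is a vertex $t$ with $I_{U(t)}=\{a,b\}$ and $\mathrm{End}(a,t)$. Certificates are pivots in $\widehat T$ and are recognizable from their messages. By Lemma 1, each bag with interface $\{a,b\}$ supplies at least one. In particular, being a site is readable.

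### C.2 LOWER WINDOWS

Assume the selector contains $T^*$, and fix a level $j$. Let $Z$ be the union of $W_U\setminus I_U$ over the R-bags of level $j$.

Membership in $Z$ is readable by (4). A first-hop vertex has two interface vertices, is End-related to one, and has an interface vertex of least level that is private in a level-$j$ R-bag. A second-hop vertex has interface $\{y,a\}$ with $\tau(y)<\tau(a)$, is End-related to $a$, and has $y$ as a first-hop vertex.

The sets $W_U\setminus I_U$ are the components of the $P$-graph on $Z$. Each is connected, since a hop vertex is $P$-related to a vertex of $Z$ that is private in its parent. Different sets are nonadjacent: by (1), if $P(x,y)$ and $\tau(x)\le\tau(y)$, then $U(y)$ is $U(x)$ or one of its ancestors.

Lying in the same component is readable by induction on distance, since each required pivot lies in $W_U$ and differs from the root's endpoints. A pivot private in $U$ then detects $I_U$. Hence the relation
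$$x\in W_U\setminus I_U\ \text{ and }\ y\in W_U\quad\text{for some R-bag }U\text{ of level }j\tag{5}$$
is readable.

The poles of a first-hop vertex form its bag's interface. Those of a second-hop vertex are read through the pivot $y$ above. Adjacency or End identifies the pole to which a witness points. Counting pivots in $W_U$ now decides whether two hop vertices have the same site, and whether two witnesses point to the same pole. At a diagonal root, it also counts the hop vertices and witnesses of the site.

These arguments apply equally to dense colors that determine $P$ and End. A triple of $W_U^3$ either lies in $I_U^3\subseteq\widehat T$, or has an entry related to the other two by (5). Membership in $\widehat T$ is determined by $P$ and End through (D2). Thus the three dense pair colors decide membership in $T^{(2)}$, as used in Section 4.

### C.3 LOCAL GAMES

**Claim.** *Let $u$ be private in $U$, and let $v\in U$ equal $u$ or be End-related to it. If $c(u,v)=c(u',v')$ and $U'=U(u')$, then $(\mathcal A_U,u,v)$ and $(\mathcal A_{U'},u',v')$ have the same type.*

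The two bags have the same kind, size, level, and interface size.

**Non-rigid bags.** Singletons are immediate. If $u=v$, first match an End-neighbor of $u$ in $U$, so we may assume $u\ne v$. This settles two-vertex bags. In a cycle, the vertex after $v$ is the unique pivot in $U\setminus\{u\}$ that is End-related to $v$. Match it, and apply the scan unless the cycle is a triangle.

The resulting bijection preserves the colors of diagonals and End pairs. It therefore preserves sites, labels, and the interface. All two-vertex sites owned by these bags are oriented, so the bijection extends to an isomorphism of local structures.

**R-bags in settings (B) and (C).** Call a tuple in $W_U$ *anchored* if it has an entry outside $I_U$. Let $\bar x,\bar x'$ be equally colored anchored $k$-tuples. Stability and (5) give a bijection $g:W_U\to W_{U'}$ such that corresponding $k$-tuples drawn from $(\bar x,z)$ and $(\bar x',g(z))$ have equal colors. In (C), endpoints that are not pivots are mapped to the corresponding endpoints.

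Name the points of $\mathcal A_U$ by tagged vertices:

- A vertex of $U$ names itself.
- A hop vertex of a plain site names its handle.
- A witness $x$ pointing to $a$ in $\{a,b\}$ gives the name $(x,+)$ to $\eta(a,b)$ and the name $(x,-)$ to $\eta(b,a)$.

Every point has a name. By Appendix C.2, equality and all local relations between named points are readable. So is the number of names of a point.

Say that corresponding tuples *support* a position if each pebble is named by corresponding entries with equal tags. We also let an entry on one pole of $I_U$ support a pebble on the other pole. This preserves the relevant colors, because the other pole is a uniquely recognizable pivot at any anchored pair containing the first. Supported positions are therefore partial isomorphisms.

Duplicator keeps every position with at most $k$ pebbles supported by equally colored anchored $k$-tuples. The bijection $g$ induces a bijection of names. Join two points once for each matched pair of their names. Adjacent points have equally many names, so each component of this bipartite multigraph is regular. Duplicator plays a perfect matching.

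The new position is supported by $(\bar x,z)$ and $(\bar x',g(z))$ for some $z$. After a pebble is lifted, keep one supporting entry for each remaining pebble. If these entries all lie in $I_U$, one of them suffices, and we keep an anchor as well. This is possible because $k\ge2$. The invariant is restored.

**R-bags in setting (A).** Name each vertex $a$ by $(a,a)$ and each handle $\eta(a,b)$ by $(a,b)$. A position with at most $k$ pebbles needs at most $2k$ entries. These include a private vertex unless all pebbles lie on $I_U$. In that case, two entries and a retained private vertex suffice.

By (1), the private entry makes membership in $U$ readable. Two successive applications of stability at order $2k+1$ give a bijection $U^2\to U'^2$ that preserves the colors of all tuples of at most $2k+1$ old and new entries. Its restriction to names is Duplicator's move. This proves the claim.

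### C.4 CONSISTENCY

*Proof of Lemma 5.* Put $\lambda(\bar e)=c(\bar e)$ on nonempty sites. Each such site contains a private vertex of its owner, so the claim gives (C1).

For (C2), match the certificates of equally colored sites $(a,b)$ and $(a',b')$ by their messages. If $t$ is matched to $t'$, the claim applies to $(t,a)$ and $(t',a')$. Pebbling the second pole shows that the two bags have equal types with their ordered interfaces marked. Such a type determines the positive number of certificates that the bag supplies. Dividing by this number gives equal numbers of bags of each type.

For the empty sites, equal signatures give equal multisets of diagonal colors. Apply the claim to the vertices whose bags have empty interfaces, and divide by the bag size. □

## D PROOFS FOR THE BOUNDARY FAMILY

### D.1 DENSE SEPARATION

*Proof of Lemma 6.* Represent an item $v$ by a solution vertex of $v$. It assigns a value to each edge at $v$. Represent an item $(v,e)$ by a tip of its gadget. A tip $f_{ij}$ determines its cell's solution vertex and the value $\mathrm{sgn}(i,j)$ of $e$. Every combination occurs.

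The relation between a representative and its value vertices is definable with three variables. Classes and tips are recognized by degree. The terminals of a tip are the core vertices reachable from it through non-core vertices, and its cell is the one adjacent to all of them. Terminal $i$ is the nearest terminal. Terminal $j$ is the other terminal when $q=2$, and the one nearest to $f_{ji}$ when $q=3$. Finally, $o_{ij}$ is the order vertex adjacent to terminal $i$ whose partner is adjacent to terminal $j$.

Consider the statement that all items have representatives such that any two in a common node agree on the edges they both hold. This is a conjunctive query of treewidth at most $k$ over relations definable with three variables. It is therefore expressible with $k+1$ variables (Kolaitis & Vardi, 2000).

Since the holders of each edge are connected, the statement holds exactly when some $\xi\in\mathbb F_2^{E(F)}$ satisfies $\xi|_v+\theta_v\in M_v$ for all $v$. In $G_0$, take $\xi=0$. In $G_1$, summing the parities over all $v$ gives a contradiction. □

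### D.2 LOCAL FAILURE

*Proof of Lemma 7.*

**Gadget symmetries.** The wreath product $M_v^q\rtimes S_q$ acts on the gadget of $(v,e)$. The element $(\beta,\pi)$ sends the corner $(i,\alpha)$ to $(\pi i,\alpha+\beta_i)$, and moves cells, order vertices, and arms accordingly. It shifts cell sums and signs by the surjective homomorphism
$$\rho(\beta,\pi)=\Big(\sum_i\beta_i,\ \mathrm{sgn}\,\pi\Big)\in M_v\times\mathbb F_2 .$$
We need two facts about stabilizers.

- **(a)** A corner or order vertex is fixed by an element with any prescribed image $(t,0)$. Take $\pi=\mathrm{id}$ and support $\beta$ on a single index, different from the corner's.
- **(b)** A cell, or an arm vertex that is neither a tip nor a terminal, is fixed by an element with image $(0,1)$. Choose a transposition $\pi$ that fixes the vertex's place in the arm, and put $\beta_i=\alpha_i+\alpha_{\pi i}$ for its cell $(\alpha_1,\dots,\alpha_q)$.

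**Shifts.** Choose $z\in\mathbb F_2^{E(F)}$, elements $t_v\in M_v$, and for each gadget a symmetry with image $(t_v,z_e)$. Translate the value vertices by $z$ and the solution vertices by $t$, apply the gadget symmetries, and fix the clique. Call this bijection $V(G_0)\to V(G_1)$ a *shift with defect $r$* if
$$t_v=z|_v+\theta_v\qquad\text{for all }v\ne r.$$
It preserves adjacency and nonadjacency, except between solution vertices of $r$ and value vertices. The identity is a shift whose defect is the vertex with $\theta_r\ne0$.

By parity, $z|_r+\theta_r$ has odd weight. We can thus move the defect along any path of $F$. Flip $z$ on its edges, reset $t$ on its vertices other than the last, and update the gadget symmetries.

For $q=2$, the units are the core and three triangles per arm. The triangle on the terminals and midpoint is one hop from the core, and the triangles containing tips are two hops from it. Hence shifts preserve $P$, End, and the windows. For $q=3$, they preserve the stated windows. In both cases, *every window containing a tip lies in one arm*.

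**Guards.** Assign to a tuple a set of guarded vertices and edges of $F$, counting its entries with multiplicity. A solution vertex of $v$ guards $v$, and a value vertex of $e$ guards $e$. Within the gadget of $(v,e)$:

- A single entry of kind (a) guards $e$.
- A single entry of kind (b) guards $v$.
- A tip, or two or more entries, guards both.

The guards depend only on the classes of the entries, where the clique is one class and each gadget has two further classes of non-core vertices: tips and non-tips. Adding an entry removes no guard. A tuple of at most $\ell+1$ entries in a window has at most $p-1$ guards. Indeed, without a tip it has at most one per entry, and with a tip it has exactly two.

Assign each edge of $F$ to the part containing one of its endpoints. Some part is then *free*, meaning that none of its vertices or assigned edges is guarded. A shift is *safe* for a tuple if its defect lies in a free part.

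The defect of a safe shift can move to any other free part without changing the image of the tuple. Use a path through the two parts and an edge between them. It changes no guarded $t_v$ or $z_e$, so pebbled solution and value vertices keep their images. A gadget with both guards needs no update. In a gadget with a single non-tip entry, only the other coordinate can change, and we precompose its symmetry with an element from (a) or (b). A gadget without entries is updated using surjectivity of $\rho$.

**Equal colors.** Relate states $\bar x$ and $\bar x'$ if a shift safe for $\bar x$ maps it to $\bar x'$. Related states have equal initial colors.

For each class containing a pivot of $\bar x$, move the defect to a part that stays free after an entry of that class is added. The new shift maps the pivots in that class bijectively to the corresponding pivots of $\bar x'$. It is safe for every substituted tuple $\bar x[t/i]$. Combining the classes gives a bijection of pivots under which all sources are related. By induction, related states have equal colors in every round.

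Finally, for each sequence of classes, one safe shift matches all states with that sequence. The signatures agree. □

### D.3 THE BASE GRAPHS

*Proof of Lemma 8.*

**The case $k=2$.** Take indices modulo three. Start with a triangle $b_0b_1b_2$ and a hexagon $u_0v_0u_1v_1u_2v_2$. Add the edges $u_ib_i$, $u_ib_{i+1}$, and $v_ib_i$. The six sets $\{b_i\}$ and $\{v_{i-1},u_i\}$ are connected and pairwise adjacent.

Use the items $x_i=(b_i,v_{i-1}u_i)$, $y_i=(u_i,v_ib_i)$, and $v_i$. The plan has root $\{x_0,x_1,x_2\}$. For each $i$, it has a child $\{x_i,x_{i+1},y_i\}$ followed by the leaf $\{x_{i+1},y_i,v_i\}$.

The edge $v_{i-1}u_i$ has holders $v_{i-1},x_i,y_i$, and the edge $v_ib_i$ has holders $x_i,y_i,v_i$. In both lists, consecutive holders share a node. Every other edge has two holders, which share a node.

**The case $k\ge3$.** For $a\in\{0,1,2\}$, let
$$J_a=\{i\in\{0,\dots,k\}:i\not\equiv a\pmod 3\}.$$
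Each $J_a$ has at most $k$ elements. Each index lies in exactly two of these sets, and any two indices lie in a common one.

Take a clique $b_0,\dots,b_k$. For each $a$ and $i\in J_a$, add a path through vertices $u_{a,i,j}$, one for each $j\in J_a$, ending in a further vertex $v_{a,i}$. Join $u_{a,i,j}$ to $b_j$, and make $\{v_{a,i}:i\in J_a\}$ a clique. Join the first vertices of the two paths with index $i$ by an edge $\sigma_i$, forming a path $S_i$. The $2k+2$ sets $\{b_i\}$ and $V(S_i)$ are connected and pairwise adjacent.

The items are all vertices $u_{a,i,j}$ and $v_{a,i}$, and all pairs $(b_i,e)$ with $e\in E(S_i)$. The root of the plan is $\{(b_i,\sigma_i):0\le i\le k\}$. For each $a$, start a chain of nodes by retaining the indices in $J_a$.

Advance these items toward the vertices $v_{a,i}$, one edge at a time. To pass $u_{a,i,j}$ from edge $e$ to edge $e'$, add $(b_i,e')$ and then drop $(b_i,e)$. At the node containing both, attach a leaf consisting of these two items, the current item with vertex $b_j$, and $u_{a,i,j}$. When all items have reached their last edges, add each $v_{a,i}$ in turn and drop the item with vertex $b_i$.

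Chain nodes have at most $k+1$ items, and leaves have at most $4\le k+1$. It remains to check that holders are connected.

- For a path edge $e$ of $S_i$, both endpoints share a node with $(b_i,e)$.
- The items with vertex $b_j$ are connected through consecutive edges of $S_j$. They meet each $u_{a,i,j}$ in its leaf, and meet the items with vertex $b_i$ in the root.
- For fixed $a$, the vertices $v_{a,i}$ meet in the last node of their chain.

These cases cover every edge, so the tree is a $k$-plan. □
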